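# A short derivation of the FPTAS for concave lot-sizing with an emission constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit single-item lot-sizing with a cap on total emissions, where all cost and emission functions are concave, nondecreasing and nonnegative. Retel Helmrich, Jans, van den Heuvel and Wagelmans proved that some optimal solution has at most one double-sourcing period, and built a fully polynomial time approximation scheme (FPTAS) on this fact. We give short, self-contained proofs of both results. The first needs one exchange step and no case distinctions. The second needs one recursion over equally spaced budgets. As in the original analysis, we count evaluating a two-source block and solving its one-variable cost equation as single steps. Given a lower bound $LB>0$ on the optimum $opt$, our scheme takes $\mathcal O(T^3\log(opt/LB)+T^3/\varepsilon+T^2/\varepsilon^2)$ steps for $T$ periods, which improves the original bound. No lower bound is needed if demands and costs are integer and the emission equation of a block can also be solved in one step.

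## 1 Introduction

A firm with an emission target must weigh two quantities when it plans production: what a plan costs and what it emits. Benjaafar et al. (2013) modelled this by adding an emission cap to the lot-sizing problem of Wagner and Whitin (1958), and Absi et al. (2013) studied related constraints with several production modes. The cap changes the structure of optimal plans. It may now be necessary to produce in a period that starts with positive inventory, which is called *double-sourcing*.

Retel Helmrich et al. (2012) treat the problem for general concave costs and emissions. They show that it is $\mathcal{NP}$-hard, and they reach their main positive result in two stages. First, one double-sourcing period suffices (their Theorem 6). Second, this yields an FPTAS with running time

$$\mathcal O\left(\frac{T^3\max\{\ln^2(opt/LB),1\}}{\varepsilon^2}\right) \tag{1}$$

(their Sections 5.4 and 5.5). A journal version appeared in 2015; our numbering and comparisons refer to the 2012 report.

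In this paper, we shorten both stages without adding assumptions. The original proof of the structure theorem treats double-sourcing in separate blocks and within one block differently. It compares ratios of marginal costs to marginal emissions, and distinguishes several orderings of the periods. We keep its idea of combining two production shifts whose marginal emissions cancel. However, we regard the shifts as vectors, apply concavity once to the whole plan, and choose the direction of the move last. All ratios and cases then disappear.

The original FPTAS uses two coupled recursions, which record whether double-sourcing is still available, and two geometric budget grids. We keep its blocks, its minimisation of emissions under a budget, and its coarser rounding for the double-sourcing block. We observe that the algorithm need not count such blocks, since any sequence of blocks is a valid plan. One recursion on a uniform grid is therefore enough, and the error analysis is a sum of three rounding errors. The running time also drops below (1).

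Two other lines of work are close to ours. The structure theorem is an *edge property*, of the kind known for linear programmes with one reverse convex constraint (Hillestad, 1975; Hillestad and Jacobsen, 1980). A proof along that route must also deal with the concave objective, the jumps caused by set-ups, and the edges of the lot-sizing polytope. Our proof uses none of this theory, only tangent lines and shifts along cycles, which are classical for concave-cost flows (Zangwill, 1968). Uniform rounding, preceded by a search for the scale of the optimum, is the standard approach to restricted shortest paths (Hassin, 1992; Lorenz and Raz, 2001). Van Hoesel and Wagelmans (2001) use rounded budgets in capacitated lot-sizing. We borrow these techniques, but prove everything that we use.

Section 2 states the model, Section 3 proves the structure theorem, and Section 4 derives the FPTAS. Section 5 concludes.

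## 2 Problem definition

Given demands $d_1,\dots,d_T\ge 0$ and an emission cap $\hat C$, the problem ELSEC is

$$
\begin{aligned}
\min\quad & \sum_{t=1}^T \big(p_t(x_t)+h_t(I_t)\big) &&&& (2)\\
\text{s.t.}\quad & I_t=I_{t-1}+x_t-d_t && t=1,\dots,T && (3)\\
& I_0=0,\quad x_t,I_t\ge 0 && t=1,\dots,T && (4)\\
& \sum_{t=1}^T \big(\hat p_t(x_t)+\hat h_t(I_t)\big)\le \hat C. &&&& (5)
\end{aligned}
$$

Here $x_t$ is the production and $I_t$ the closing inventory of period $t$. The functions $p_t,h_t,\hat p_t,\hat h_t:[0,\infty)\to[0,\infty)$ are concave and nondecreasing. They may jump at zero, so set-up costs and set-up emissions are included. We assume that the instance is feasible, and write $D_{t,s}=d_t+\dots+d_s$.

Truncating cumulative production at $D_{1,T}$ increases no variable, so we may require $I_T=0$. A *plan* is a vector $z=(x,I)$ that satisfies (3), (4) and $I_T=0$. We write $\operatorname{cost}(z)$ and $\operatorname{em}(z)$ for the sums in (2) and (5), and call $z$ *feasible* if $\operatorname{em}(z)\le\hat C$. Period $v$ is *double-sourcing* if $I_{v-1}>0$ and $x_v>0$.

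A concave function on a closed interval is lower semicontinuous. At interior points it is continuous and lies below a tangent line. Since the plans form a compact set, lower semicontinuity shows that the optimal value $opt$ is attained.

## 3 Structural properties

**Theorem 1** *For every plan, there is a plan with at most one double-sourcing period whose cost and emissions are no higher. In particular, ELSEC has an optimal solution with at most one double-sourcing period.*

**Proof** Among the plans whose cost and emissions are no higher than those of the given plan, let $z$ have the fewest positive variables. Bound the cost and emission function of each positive variable by its tangent at the current value. Summing gives linear forms $\ell$ and $\hat\ell$ with

$$\operatorname{cost}(z+u)\le \operatorname{cost}(z)+\ell(u),\qquad \operatorname{em}(z+u)\le \operatorname{em}(z)+\hat\ell(u) \tag{6}$$

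whenever $z+u\ge0$ and $u$ changes only positive variables of $z$.

For a double-sourcing period $v$, let $t$ be the last production period before $v$. Let $u^v$ be the vector with entry $+1$ at $x_t,I_t,\dots,I_{v-1}$, entry $-1$ at $x_v$, and zeros elsewhere. It preserves (3) and changes only positive variables.

Suppose that $v<w$ are both double-sourcing. The vectors $u^v$ and $u^w$ span a plane, since only $u^w$ changes $x_w$. This plane contains a vector $u\neq0$ with $\hat\ell(u)=0$. Replacing $u$ by $-u$ if necessary, we also have $\ell(u)\le0$. Move from $z$ in direction $u$ until a positive variable first reaches zero, which must happen because the set of plans is bounded. The new plan has fewer positive variables, and by (6) its cost and emissions are no higher. This contradicts the choice of $z$. □

The same proof covers the *co-behaving* case of Retel Helmrich et al. (2012, Theorem 3). With right derivatives as tangent slopes, their condition ensures that $\ell(u^v)$ and $\hat\ell(u^v)$ never have strictly opposite signs. One of $\pm u^v$ then makes both forms nonpositive, so $z$ has no double-sourcing period at all.

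## 4 Algorithms

### 4.1 Blocks

A *block* on $[t,s]$ is a plan for periods $t,\dots,s$ alone, with zero opening and closing inventory. Blocks on consecutive intervals can be concatenated, and their costs and emissions add. We use two kinds.

- The *simple block* on $[t,s]$ produces $D_{t,s}$ in period $t$. Its cost is $c(t,s)$ and its emissions are $e(t,s)$.
- A *split block* is given by $t<v\le s$ and $\alpha\in[0,1]$. It produces $D_{t,v-1}+\alpha D_{v,s}$ in period $t$ and $(1-\alpha)D_{v,s}$ in period $v$. Its cost $c_{tvs}(\alpha)$ and emissions $e_{tvs}(\alpha)$ are concave in $\alpha$, because all its variables are affine in $\alpha$.

Cut the optimal plan of Theorem 1 after every period with zero closing inventory. Within a piece, any production after the first period is double-sourcing. Hence:

$$\textit{some optimal plan consists of at most $T$ blocks, of which at most one is not simple but split.} \tag{7}$$

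For a budget $\beta$, define

$$E(t,s,\beta)=\min\{e_{tvs}(\alpha):\ t<v\le s,\ 0\le\alpha\le1,\ c_{tvs}(\alpha)\le\beta\},$$

with $\min\emptyset=\infty$. The next lemma leaves at most three values of $\alpha$ to check for each $v$.

**Lemma 2** *Let $f$ and $g$ be concave on $[0,1]$. If the set $\{\alpha: f(\alpha)\le\beta\}$ is nonempty, then $g$ attains its minimum over this set at $0$, at $1$, or at a root of $f(\alpha)=\beta$ in $(0,1)$. A root is needed only if exactly one of $f(0),f(1)$ exceeds $\beta$, and then there is at most one.*

**Proof** A concave function on a closed interval is minimised at an endpoint. This settles the case $f(0),f(1)\le\beta$, and shows that the set is empty if $f(0),f(1)>\beta$. By symmetry, let $f(0)\le\beta<f(1)$. Since $\{f>\beta\}$ is an interval and $f$ is lower semicontinuous, the set is $[0,\alpha_0]$ for some $\alpha_0<1$. So $g$ is minimised at $0$ or $\alpha_0$, and if $\alpha_0>0$ then $f(\alpha_0)=\beta$ by continuity. By concavity, $f>\beta$ to the right of any root, so the root is unique. □

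We count as one *step* an arithmetic operation (including rounding), an evaluation of an input function or of $c_{tvs}$ or $e_{tvs}$, and a search for the root of $c_{tvs}(\alpha)=\beta$ in Lemma 2. These are the conventions behind (1). For fixed-plus-linear functions, each step takes constant time once prefix sums are stored. One value of $E$, together with a block that attains it, thus takes $\mathcal O(T)$ steps.

### 4.2 FPTAS for general costs and emissions

**Theorem 3** *Given $0<\varepsilon\le1$ and a lower bound $0<LB\le opt$, a feasible plan of cost at most $(1+\varepsilon)\,opt$ can be found in*

$$\mathcal O\left(T^3\log\frac{opt}{LB}+\frac{T^3}{\varepsilon}+\frac{T^2}{\varepsilon^2}\right)$$

*steps, as defined in Section 4.1, with $\mathcal O(T^2/\varepsilon)$ memory.*

We measure budgets in integer multiples of a unit $\delta>0$. Let $F(s,b)=\infty$ for $b<0$, and $F(0,b)=0$ for $b\ge0$. For $s\ge1$ and $b\ge0$, let $F(s,b)$ be the least of the values

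$$
\begin{aligned}
&F\big(t-1,\ b-\lceil c(t,s)/\delta\rceil\big)+e(t,s) && \text{for } 1\le t\le s, && (8)\\
&F(t-1,\ b-k)+E(t,s,k\delta) && \text{for } 1\le t<s,\ \ 0\le k\le b, && (9)
\end{aligned}
$$

where (9) is used only if both $b$ and $k$ are multiples of $T$.

Each transition appends a block whose cost is covered by the budget spent on it. If $F(T,b)$ is finite, backtracking therefore gives a plan with emissions $F(T,b)$ and cost at most $b\delta$.

The algorithm maintains a lower bound $L$, initially $LB$. In one *round*, it sets

$$\delta=\frac{\varepsilon L}{3T},\qquad N=\left\lceil\frac{2L}{\delta}\right\rceil+3T=\mathcal O(T/\varepsilon),$$

and computes $F(s,b)$ for all $s\le T$ and $b\le N$. If $F(T,b)\le\hat C$ for some $b\le N$, it returns the plan for the smallest such $b$. Otherwise, it doubles $L$ and starts a new round.

#### Correctness of the approximation

**Lemma 4** *There is an integer $b\le opt/\delta+3T$ with $F(T,b)\le\hat C$.*

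**Proof** Take the plan in (7) and measure the costs of its blocks in units of $\delta$. Round the cost of each simple block up to an integer, and that of the split block up to a multiple of $T$. Choose $b_0\in\{0,\dots,T-1\}$ so that $b_0$ plus the rounded costs before the split block is a multiple of $T$. If there is no split block, take $b_0=0$.

Starting from $F(0,b_0)=0$, the blocks now form a sequence of transitions allowed in (8) and (9). Hence $F(T,b)\le\hat C$, where $b$ is $b_0$ plus all rounded costs. The simple blocks together, the split block, and $b_0$ each add at most $T$ to $opt/\delta$. □

By Lemma 4, a round succeeds whenever $opt\le2L$. Doubling after a failed round therefore preserves $L\le opt$, and there are at most $1+\log_2(opt/LB)$ rounds. The returned plan is feasible, and by Lemma 4 again its cost is at most

$$b\delta\le opt+3T\delta=opt+\varepsilon L\le(1+\varepsilon)\,opt.$$

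#### Running time

All values $c(t,s)$ and $e(t,s)$ take $\mathcal O(T^3)$ steps. A round needs $\mathcal O(T^2\cdot N/T)$ values of $E$, which take $\mathcal O(T^2N)$ steps. There are $\mathcal O(T^2N)$ transitions (8), and $\mathcal O(T^2(N/T)^2)=\mathcal O(N^2)$ transitions (9). So a round takes $\mathcal O(T^3/\varepsilon+T^2/\varepsilon^2)$ steps. Multiplying by the number of rounds already gives a bound within (1).

To obtain the bound of Theorem 3, first run the algorithm with $\varepsilon=1$, at $\mathcal O(T^3)$ steps per round. It ends with a feasible plan of cost at most $N\delta=3L$, so that $L\le opt\le3L$. Then restart from this $L$ with the required $\varepsilon$. At most two further rounds are needed.

#### Memory

The tables $F$ and $E$, with their minimisers, have $\mathcal O(TN)=\mathcal O(T^2/\varepsilon)$ entries. This completes the proof of Theorem 3. □

If evaluating a block or finding a root takes $\mathcal O(A)$ time rather than one step, only the two terms containing $T^3$ are multiplied by $A$. In the co-behaving case no split block is needed, so (9) can be dropped, and with it the term $T^2/\varepsilon^2$.

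### 4.3 When no lower bound is given

Retel Helmrich et al. (2012, Section 5.4) also cover integer data without a given lower bound, by testing whether $opt<1$. Their test finds the split that fits the remaining emission capacity, so here we also count solving $e_{tvs}(\alpha)=\beta$ as one step. For completeness, we give their test in our notation.

**Proposition 5** *Suppose that demands are integer and that $p_t$ and $h_t$ are integer at integer arguments. In $\mathcal O(T^3)$ steps, including those just described, we can either find an optimal plan or conclude that $opt\ge1$.*

**Proof** Let $P(t)$ be the least emissions of a sequence of zero-cost simple blocks covering $[1,t]$, and define $Q(s)$ likewise for $[s,T]$, with $P(0)=Q(T+1)=0$. These values are shortest path lengths in an acyclic graph with $\mathcal O(T^2)$ arcs. If $P(T)\le\hat C$, we have a feasible plan of cost zero.

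Otherwise, for all $t<v\le s$, minimise $c_{tvs}(\alpha)$ subject to

$$e_{tvs}(\alpha)\le\hat C-P(t-1)-Q(s+1),$$

using Lemma 2 with $f=e_{tvs}$ and $g=c_{tvs}$. Each solution extends to a feasible plan of cost $c_{tvs}(\alpha)$. Simple blocks have integer costs, so if $opt<1$, all simple blocks in (7) cost zero and one of these plans is optimal. Thus, if the cheapest of them costs less than $1$, it is optimal. If none does, then $opt\ge1$. □

In the latter case, Theorem 3 applies with $LB=1$.

## 5 Conclusions & further research

We have derived the structure theorem and the FPTAS for concave lot-sizing with an emission constraint from two elementary facts. A linear form on a plane vanishes in some direction, which removes all but one double-sourcing period. A single exceptional block may be rounded $T$ times more coarsely than the others, which keeps one recursion small enough.

For $\varepsilon\ge1/T$, our bound for general costs and emissions equals our bound for the co-behaving case. We leave open whether the term $T^2/\varepsilon^2$ can be avoided for smaller $\varepsilon$. We have not compared the two schemes computationally.
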